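# ENCLOSING SOLUTIONS OF MIXED COMPLEMENTARITY PROBLEMS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a continuous mapping with slope bounds that form an M-matrix, a theorem of Niu and Wang encloses a solution of the mixed complementarity problem in an explicit box, provided that the slope bounds hold on the box and the residual at its center is small enough. If the center is infeasible, the theorem also identifies a component of the solution. We derive it from one sign inequality and Brouwer's fixed point theorem, without the interval existence test on which the original proof rests.

**Key words:** *mixed complementarity problem, enclosure, component identification, sign condition*

**Mathematics Subject Classification:** *90C33, 65G20, 47H10*

---

## 1 Introduction

Consider a mapping $F:R^n\to R^n$ and bounds $-\infty\le l_i<u_i\le\infty$, $i=1,\dots,n$, and write $[l,u]=\{x\in R^n: l\le x\le u\}$. A point $x^*\in[l,u]$ solves the mixed complementarity problem MCP$(l,u,F)$ if

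$$(y-x^*)^TF(x^*)\ge0\qquad\text{for every } y\in[l,u].$$

Given a point $\hat x$, one would like a box around it that is certain to contain a solution. Niu and Wang [11, Theorems 3.2 and 3.3] constructed such a box and used it to identify components of the solution. Their work follows results for almost linear [12, 13], tridiagonal [1] and banded [2] mappings, and is based on the following hypothesis.

**Assumption 1.1.** An interval vector $[z]$ and a point $\hat x\in[z]$ are fixed. There are constants $\gamma_{ij}\ge0$ and $\gamma'_{ii}>0$, with $\gamma_{ii}\le\gamma'_{ii}$, such that for all $i,j$ and all $x\in[z]$ with $x_j\ne\hat x_j$, the quotient

$$\frac{F_i(\hat x_1,\dots,\hat x_{j-1},x_j,x_{j+1},\dots,x_n)-F_i(\hat x_1,\dots,\hat x_{j-1},\hat x_j,x_{j+1},\dots,x_n)}{x_j-\hat x_j}\tag{1.1}$$

lies in $[a_{ij}]$, where $[a_{ij}]:=[-\gamma_{ij},\gamma_{ij}]$ for $j\ne i$ and $[a_{ii}]:=[\gamma_{ii},\gamma'_{ii}]$.

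The proof in [11] preconditions the problem, computes the endpoints of an interval operator $\Gamma$, and checks that they lie in the box. It then applies an existence test quoted from [12]. For the identification of a component, it refers to a second proof in [12].

Our proof projects onto the intersection of the box with $[l,u]$. The projected map has a fixed point with no inclusion to check, and the sign of $F_i$ on the faces of the box shows that this point solves the MCP. A component is identified because, in one coordinate, the intersection is a single point. These steps use no preconditioner and no interval arithmetic. The operator $\Gamma$ appears only because the statement mentions it.

We assume $F$ continuous on the intersection. Continuity is implicit in [11], where the existence test requires a Lipschitz mapping, and it cannot be dropped (Remark 3.5). We also correct a misprint in the statement (Remark 3.3).

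The ingredients are classical. Solvability on a compact convex set is due to Hartman and Stampacchia [6]. For the projection argument and for truncation of complementarity problems, see Eaves [4] and Moré [9]. The sign condition is that of the Poincaré–Miranda theorem [8], which Mawhin [7] derives from Brouwer's theorem by a projection argument of the kind used here. For equations, Frommer, Lang and Schnurr [5] showed that a test based on these signs is more powerful than the Krawczyk inclusion test. Our contribution is to apply these ideas to the theorems of [11], of which we know no other proof.

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 comments on what they use.

## 2 Preliminaries and Notations

Inequalities, absolute values, maxima, minima and medians of vectors are componentwise, and $e=(1,\dots,1)^T$. An interval vector is a nonempty compact box. The only existence result we use is Brouwer's theorem: *a continuous map of a nonempty compact box in $R^n$ into itself has a fixed point.*

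For $a\le b$, possibly with infinite entries, $\operatorname{median}\{a,b,\cdot\}$ is the projection onto $[a,b]$. Let $x\in[a,b]$, let $v\in R^n$, and let $\Lambda$ be a diagonal matrix with positive diagonal. Looking at one coordinate at a time, we see that each of the conditions

$$x=\operatorname{median}\{a,b,x-\Lambda v\},\qquad\qquad (y-x)^Tv\ge0\ \text{ for all }y\in[a,b]$$

is equivalent to

$$v_i>0\Rightarrow x_i=a_i\quad\text{and}\quad v_i<0\Rightarrow x_i=b_i\qquad(i=1,\dots,n).\tag{2.1}$$

Under Assumption 1.1, let $[A]$ be the set of matrices $A=(a_{ij})$ with $a_{ij}\in[a_{ij}]$, and put $L^A(x):=F(\hat x)+A(x-\hat x)$. Then

$$\text{for each }x\in[z]\text{ there is }A\in[A]\text{ with }F(x)=L^A(x).\tag{2.2}$$

Indeed, the numerators in (1.1) sum over $j$ to $F_i(x)-F_i(\hat x)$. So we may take $a_{ij}$ to be the quotient (1.1), or any element of $[a_{ij}]$ if $x_j=\hat x_j$.

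Let $\tilde M$ have diagonal entries $\gamma_{ii}$ and off-diagonal entries $-\gamma_{ij}$. It is an M-matrix if it has a nonnegative inverse. In that case $d^*:=\tilde M^{-1}e$ is positive, since an inverse has no zero row.

Finally, for an interval vector $[x]$ containing $\hat x$ and for $\Lambda=\operatorname{diag}(1/\gamma'_{ii})$, the operator of [11] is

$$\Gamma:=\operatorname{median}\{l,u,\ \hat x-\Lambda F(\hat x)+(I-\Lambda[A])([x]-\hat x)\}.$$

Here the third argument is evaluated in interval arithmetic [10], and the median is applied to its endpoints. Each interval occurs at most once in a given component, so the evaluation yields the exact range:

$$\Gamma_i=\big\{\operatorname{median}\{l_i,u_i,\ x_i-L^A_i(x)/\gamma'_{ii}\}:\ x\in[x],\ A\in[A]\big\}.\tag{2.3}$$

## 3 Enclosure of Solution

We begin with the enclosure for a general radius, which is [11, Theorem 3.2].

**Theorem 3.1.** *Under Assumption 1.1, let $d\ge0$ satisfy $\tilde Md\ge|F(\hat x)|$ and $[x]:=[\hat x-d,\hat x+d]\subseteq[z]$. If $K:=[x]\cap[l,u]$ is nonempty and $F$ is continuous on $K$, then* MCP$(l,u,F)$ *has a solution in $K$.*

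*Proof.* Let $A\in[A]$, and let $x\in[x]$ lie on the face $x_i=\hat x_i+\sigma d_i$, where $\sigma=\pm1$. Then

$$\sigma L^A_i(x)\ \ge\ \sigma F_i(\hat x)+\gamma_{ii}d_i-\sum_{j\ne i}\gamma_{ij}d_j\ =\ \sigma F_i(\hat x)+(\tilde Md)_i\ \ge\ 0.\tag{3.1}$$

By (2.2), $\sigma F_i\ge0$ on this face.

We have $K=[a,b]$ with $a=\max\{l,\hat x-d\}$ and $b=\min\{u,\hat x+d\}$. By Brouwer's theorem, the map $x\mapsto\operatorname{median}\{a,b,x-F(x)\}$ has a fixed point $x^*\in K$. Suppose $F_i(x^*)>0$. By (2.1), $x_i^*=a_i$, which is $l_i$ or $\hat x_i-d_i$. Since $F_i\le0$ on the face $x_i=\hat x_i-d_i$, we get $x_i^*=l_i$. Symmetrically, $F_i(x^*)<0$ gives $x_i^*=u_i$. This is (2.1) for $[l,u]$, so $x^*$ is a solution. □

The main theorem, [11, Theorem 3.3], specifies the radius. The number $\omega$ below is $\omega(\hat x)$ of [11, (3.5)], written without index sets.

**Theorem 3.2.** *Under Assumption 1.1, let $\tilde M$ be an M-matrix, let $d^*=\tilde M^{-1}e$, and put*

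$$\omega:=\begin{cases}\displaystyle\max_i\frac{\max\{l_i-\hat x_i,\ \hat x_i-u_i\}}{d_i^*}&\text{if }\hat x\notin[l,u],\\[2mm] \|F(\hat x)\|_\infty&\text{if }\hat x\in[l,u].\end{cases}\tag{3.2}$$

*Suppose that $\omega\ge\|F(\hat x)\|_\infty$, that $[x]:=[\hat x-\omega d^*,\hat x+\omega d^*]\subseteq[z]$, and that $F$ is continuous on $K:=[x]\cap[l,u]$. Then:*

(a) MCP$(l,u,F)$ *has a solution $x^*\in K$.*

(b) *If $\hat x\notin[l,u]$ and $k$ attains the maximum in (3.2), then either $\hat x_k<l_k$ and $K_k=\{l_k\}$, or $\hat x_k>u_k$ and $K_k=\{u_k\}$. Accordingly, $x_k^*=l_k$ or $x_k^*=u_k$.*

(c) *$x^*\in\Gamma\subseteq K$. In particular, $\Gamma_k=\{x_k^*\}$ for the index $k$ in* (b).

*Proof.* (a) Put $d=\omega d^*\ge0$. Then $\tilde Md=\omega e\ge|F(\hat x)|$. By (3.2), $\hat x+d\ge l$ and $\hat x-d\le u$, so $K\ne\emptyset$ and Theorem 3.1 applies.

(b) Here $d_k>0$, and either $\hat x_k+d_k=l_k$ or $\hat x_k-d_k=u_k$. So $[x]_k$ meets $[l_k,u_k]$ in that endpoint only.

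(c) By (2.1), $x^*=\operatorname{median}\{l,u,x^*-\Lambda F(x^*)\}$, which lies in $\Gamma$ by (2.2) and (2.3).

For the inclusion, take $x\in[x]$ and $A\in[A]$. The quantity $t=x_i-L_i^A(x)/\gamma'_{ii}$ is nondecreasing in $x_i$, because $a_{ii}\le\gamma'_{ii}$. Moving $x_i$ to either end of $[x]_i$ and using (3.1) gives $\hat x_i-d_i\le t\le\hat x_i+d_i$. The projection of $t$ onto $[l_i,u_i]$ lies between $t$ and any point of $K_i$, and hence belongs to $K_i$. By (2.3), $\Gamma_i\subseteq K_i$. □

**Remark 3.3.** The identification in [11, Theorem 3.3] is printed as "$[x]_k=l_k$ or $[x]_k=u_k$". This is a misprint, since $[x]_k$ has radius $\omega d_k^*>0$. The interval meant is either $\Gamma_k$, as in [11, Corollary 3.5], or the feasible part $K_k$ of $[x]_k$. Theorem 3.2 proves both readings.

That corollary also follows at once.

**Corollary 3.4.** *In the setting of Theorem 3.2*(b)*, the equality $\Gamma_k=\{x_k^*\}$ remains true if $[A]$ is replaced, in the definition of $\Gamma$, by any interval matrix contained in it.*

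*Proof.* By (2.3), the new $k$-th component is a nonempty subset of the old one. □

**Remark 3.5.** Since $\hat x$ is fixed, Assumption 1.1 does not imply continuity, and both theorems are false without it. Take $n=1$, $l=0$, $u=\infty$, $\hat x=0$, $[z]=[-3,3]$ and

$$F(x)=\begin{cases}x-3&\text{if }x<2,\\ 2x-3&\text{if }x\ge2.\end{cases}$$

All the other hypotheses hold with $\gamma_{11}=1$, $\gamma'_{11}=2$ and $d=\omega=3$. But $F(0)<0$ and $F$ has no zero, so there is no solution. If Assumption 1.1 is instead imposed for every $\hat x\in[z]$ with the same constants, then (2.2) makes $F$ Lipschitz on $[z]$, and our continuity hypothesis holds automatically.

## 4 Concluding Remarks

The proof of Theorem 3.1 does not use the upper bounds $\gamma'_{ii}$, and it needs (3.1) only on faces that cut off part of $[l,u]$. The condition $\tilde Md\ge|F(\hat x)|$ in that theorem can therefore be weakened to

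$$(\tilde Md)_i\ge F_i(\hat x)\ \text{ whenever }\hat x_i-d_i>l_i,\qquad (\tilde Md)_i\ge-F_i(\hat x)\ \text{ whenever }\hat x_i+d_i<u_i.$$

This version admits $d=0$ whenever $\hat x$ is itself a solution, even if $F(\hat x)\neq 0$.

Brouwer's theorem is also the usual basis of interval existence tests, and every proof of Theorem 3.2 yields a proof of it. To see this, let $g$ be a continuous self-map of $Q=[2n,2n+1]^n$ and let $P$ be the projection onto $Q$. Following a standard device (see [3, Theorem 4.3]), put $F(x)=x-g(P(x))$, and take $\hat x=0$ and $[l,u]=R^n$.

Replacing $x_j$ by $0$ changes $g_i(P(x))$ by at most $1$, and does not change it unless $x_j>2n$. So Assumption 1.1 holds on every $[z]$ containing $0$, with $\gamma_{ij}=1/(2n)$ for $j\ne i$, $\gamma_{ii}=1-1/(2n)$ and $\gamma'_{ii}=1+1/(2n)$. The matrix $\tilde M=I-ee^T/(2n)$ has inverse $I+ee^T/n\ge0$. For large $[z]$, Theorem 3.2 gives a zero of $F$, which lies in $Q$ and is a fixed point of $g$.
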